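# A Short Proof of Pareto Criticality for the Boosted Proximal Descent Method in Multiobjective DC Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cruz Neto, Lopes, Serra, Souza and Soubeyran proposed a boosted proximal point method for vector functions whose components are differences of continuously differentiable convex functions. Their main theorem says that its cluster points are Pareto critical. We prove this by one chain of inequalities, with no multipliers and no estimate of the step lengths. As in their analysis, the proximal parameters are bounded above and the boosting step increases no objective. An example shows that the latter condition must be read as part of the method: the Armijo inequality alone permits a cycle of noncritical points. For convex objectives, under their hypotheses and with bounded stepsizes, we also prove convergence of the whole sequence without multipliers.

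*Keywords:* Multiobjective programming, proximal point method, DC function, Pareto critical point, majorization.

*2020 Mathematics Subject Classification:* 90C29, 90C26, 65K05.

## 1. Introduction

Given objectives $F_1,\dots,F_m:\mathbb R^n\to\mathbb R$ to be made small at the same time, write $F=(F_1,\dots,F_m)$ and consider the problem

$$\min_{x\in\mathbb R^n}F(x).\tag{1}$$

Bonnel, Iusem and Svaiter [6] adapted the proximal point method to convex problems of this form. Their next iterate is a weakly Pareto solution of a regularized problem, restricted to the points at which no objective is worse than at the current iterate. Bento et al. [5] treated locally Lipschitz objectives by applying Fritz John conditions to this subproblem. The later work [4] follows the same route with limiting subgradients.

We are concerned with the difference of convex (DC) case $F=G-H$, where $G,H:\mathbb R^n\to\mathbb R^m$ have convex, continuously differentiable components. Proximal methods for multiobjective DC problems appear in Ji et al. [9] and Bento et al. [3]. Cruz Neto et al. [8] added a line search modeled on the boosted DC algorithm of Aragón Artacho et al. [2]. Their main result, [8, Theorem 4.2], is that the cluster points of the resulting descent method are Pareto critical. The proof obtains multipliers for every subproblem from a theorem of Minami [11] and shows that the proximal steps tend to zero. It then extracts convergent multipliers, passes to the limit, and converts the limiting identity into criticality.

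Our purpose is to prove this theorem without any of those steps. If a cluster point were not critical, one fixed point near it would be feasible for some subproblem and strictly better, in every component, than the solution chosen there. The argument needs only the definition of the derivative, continuity and the gradient inequality for $H$. Like the proof in [8], it uses an upper bound on the proximal parameters and the property that the line search increases no objective. We state that property explicitly, because the Armijo inequality printed in [8] does not imply it, and the theorem is false if it is omitted.

Comparing an upper model with a fixed test point is a standard idea in scalar majorization-minimization. The closest argument we know is that of Razaviyayn, Hong and Luo [12, Theorem 1], and ours is an adaptation of it. What we add is the observation that one strict vector inequality handles both the nonconvex constraint and the arbitrary choice of a weakly Pareto solution. Descent from a supposedly noncritical cluster point is also used in [1], for a scalarized method with quasiconvex objectives. The vector majorization methods of [7, 13] take their iterates from a particular min-max subproblem, so their results do not cover the choice allowed in [8].

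Section 2 fixes the notation and Section 3 describes the method. Section 4 contains the proof of the main theorem, followed by the convex case with bounded stepsizes. Section 5, which the proofs do not use, shows that the descent property cannot be omitted.

## 2. Multiobjective optimization

For $u,v\in\mathbb R^m$, we write $u\preceq v$ if $u_j\le v_j$ for every $j$, and $u\prec v$ if $u_j<v_j$ for every $j$. We set $e=(1,\dots,1)$ and denote the Jacobian of $\Phi:\mathbb R^n\to\mathbb R^m$ by $J\Phi$.

**Definition 2.1.** A point $y\in S\subset\mathbb R^n$ is *weakly Pareto optimal* for $\Phi$ on $S$ if no $z\in S$ satisfies $\Phi(z)\prec\Phi(y)$. The set of such points is denoted by $\operatorname{argmin}_w\{\Phi(z):z\in S\}$. A point $x$ is *Pareto critical* for a differentiable $\Phi$ if no $v\in\mathbb R^n$ satisfies $J\Phi(x)v\prec0$.

**Proposition 2.2.** *If $\Phi$ is differentiable and $x$ is not Pareto critical for $\Phi$, then $\Phi(z)\prec\Phi(x)$ for some $z$.*

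**Proof.** Take $v$ with $J\Phi(x)v\prec0$. Then $\Phi(x+sv)-\Phi(x)=sJ\Phi(x)v+o(s)\prec0$ for small $s>0$. □

If the components of $\Phi$ are convex and differentiable, the gradient inequality reads

$$\Phi(x)+J\Phi(x)(z-x)\preceq\Phi(z)\qquad\text{for all }x,z\in\mathbb R^n.\tag{2}$$

## 3. Proximal point method

Throughout, $F=G-H$, where $G$ and $H$ have convex, continuously differentiable components, and $0<\lambda_k\le b$ for all $k$. The model of $F$ at the iterate $x^k$ is

$$M_k(z):=G(z)-H(x^k)-JH(x^k)(z-x^k)+\frac{\lambda_k}{2}\|z-x^k\|^2e.$$

It differs from the model in [8] by the constant vector $-H(x^k)$, which does not change its weakly Pareto optimal points. Put also

$$Q(x,z):=G(z)-H(x)-JH(x)(z-x)+\frac b2\|z-x\|^2e.$$

By (2) applied to $H$, and since $0<\lambda_k\le b$,

$$F(z)\preceq M_k(z)\preceq Q(x^k,z)\qquad\text{for all }z\in\mathbb R^n.\tag{3}$$

The function $M_k$ has the same value and Jacobian as $F$ at $x^k$. Likewise, $Q(x,\cdot)$ has the same value and Jacobian as $F$ at $x$.

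**Algorithm 1** ([8]). Fix $x^0\in\mathbb R^n$ and $\beta\in(0,1)$. For $k=0,1,\dots$:

1. Terminate if $x^k$ is Pareto critical for $F$.
2. With $\Omega_k:=\{z:F(z)\preceq F(x^k)\}$, select any
$$y^k\in\operatorname{argmin}_w\{M_k(z):z\in\Omega_k\}.\tag{4}$$
3. Put $d^k:=y^k-x^k$ and $x^{k+1}:=y^k+t_kd^k$, where $t_k\ge0$ satisfies
$$F(x^{k+1})\preceq F(y^k)+\beta t_kJF(x^k)d^k.\tag{5}$$

**Remark 3.1.** In [8] the line search is understood to be a descent step, that is,

$$F(x^{k+1})\preceq F(y^k)\qquad\text{for all }k.\tag{D}$$

This inequality is invoked in the proof of [8, Proposition 4.1], on which the main theorem there rests. It follows from (5) whenever $JF(x^k)d^k\preceq0$. The proofs in [8] use (5) with $JF(y^k)d^k$ in place of $JF(x^k)d^k$. Neither vector need be nonpositive, and without (D) the theorem fails for both versions of the rule (Section 5). With (D), our proof applies to both.

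**Remark 3.2.** We admit $t_k=0$ as well as all the positive stepsizes allowed in [8], because a positive one may not exist. For instance, take $F(x)=(x^2/2,(x-3/2)^2)$, $H=0$, $x^0=2$ and $\lambda_0=1$. The point $y^0=1$ lies in $\Omega_0$ and minimizes the first component of $M_0$, so it satisfies (4). The second component of (5) becomes $t_0+t_0^2\le-\beta t_0$, or $t_0+t_0^2\le\beta t_0$ in the other version. Both force $t_0=0$.

**Proposition 3.3.** *Every iteration of Algorithm 1 can be carried out so that (D) holds. Moreover, $y^k\ne x^k$ whenever Step 2 is reached.*

**Proof.** The first component of $M_k$ is continuous and strongly convex, so it attains its minimum on the nonempty closed set $\Omega_k$. Any minimizer satisfies (4), and $t_k=0$ satisfies (5) and (D).

If $x^k$ is not critical, Proposition 2.2 gives $z$ with $M_k(z)\prec M_k(x^k)=F(x^k)$. By (3), $z\in\Omega_k$, so $x^k$ does not solve (4). □

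Thus the additional stopping test $y^k=x^k$ of [8] can be left out. A finite run ends at a Pareto critical point, and from now on we consider infinite runs.

## 4. Convergence analysis

The following is [8, Theorem 4.2].

**Theorem 4.1.** *Let $\{x^k\}$ be generated by Algorithm 1, with $0<\lambda_k\le b$ and the descent property (D). Then each cluster point of $\{x^k\}$ is Pareto critical for $F$.*

**Proof.** Let $\hat x$ be a cluster point. By (D) and $y^k\in\Omega_k$, we have $F(x^{k+1})\preceq F(y^k)\preceq F(x^k)$. Since $F$ is continuous, it follows that

$$F(\hat x)\preceq F(y^k)\preceq F(x^k)\qquad\text{for all }k.\tag{6}$$

Suppose that $\hat x$ is not critical. As $Q(\hat x,\cdot)$ has the same value and Jacobian as $F$ at $\hat x$, Proposition 2.2 gives a point $z$ with $Q(\hat x,z)\prec F(\hat x)$. Since $Q(\cdot,z)$ is continuous and $\hat x$ is a cluster point, $Q(x^k,z)\prec F(\hat x)$ for some $k$. For this $k$, (3) and (6) yield

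$$F(z)\preceq M_k(z)\preceq Q(x^k,z)\prec F(\hat x)\preceq F(y^k)\preceq M_k(y^k).$$

Hence $F(z)\prec F(y^k)\preceq F(x^k)$, so that $z\in\Omega_k$, and $M_k(z)\prec M_k(y^k)$. This contradicts (4). □

**Remark 4.2.** The proof does not use the convexity of $G$. Nor does it use the positive lower bound on $\lambda_k$ or the conditions $F\succ0$ and $G\succeq0$ assumed in [8]. Step 3 enters only through (D), so $x^{k+1}$ may be any point that is no worse than $y^k$ in every objective.

**Remark 4.3.** Under the rule (5), property (D) can be weakened to $F(x^{k+1})\preceq F(x^k)$ for all $k$. Indeed, we still have $F(\hat x)\preceq F(x^k)$ for all $k$. If $\hat x$ is not critical, we find as above an index $k$ and a point $z\in\Omega_k$ with $M_k(z)\prec F(\hat x)$. By (4), some component $j$ satisfies

$$M_{k,j}(y^k)\le M_{k,j}(z)<F_j(\hat x)\le F_j(x^k).$$

Applying (2) to $M_k$ gives $\langle\nabla F_j(x^k),d^k\rangle<0$. Then (5) and (3) give $F_j(x^{k+1})\le F_j(y^k)\le M_{k,j}(y^k)<F_j(\hat x)$, a contradiction.

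### 4.1. Convergence analysis: convex case

Multipliers can also be removed from the companion result [8, Theorem 4.5]. Let $H=0$. Then (5) implies (D), because (2) gives $JF(x^k)d^k\preceq F(y^k)-F(x^k)\preceq0$. As in [8], set

$$U:=\{u\in\mathbb R^n:F(u)\preceq F(y^k)\text{ for all }k\}.$$

We assume here that the stepsizes are bounded, as they are when obtained by backtracking from a fixed value. This bound is not stated in [8, Theorem 4.5], but the proof of [8, Proposition 4.3(c)] uses it to pass from $\sum t_k\|d^k\|^2<\infty$ to $\sum t_k^2\|d^k\|^2<\infty$. We make no claim about convergence of the whole sequence for unbounded stepsizes.

**Theorem 4.4.** *Suppose that $H=0$, $U\neq\varnothing$, $0<a\le\lambda_k\le b$ and $0\le t_k\le T$ for all $k$. Then $\{x^k\}$ converges, and its limit is Pareto critical for $F$.*

**Proof.** We first show that $y^k$ is the projection of $x^k$ onto the closed convex set $C_k:=\{z:F(z)\preceq F(y^k)\}$. If $F(z)\prec F(y^k)$, then $z\in\Omega_k$, and (4) forces

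$$\|z-x^k\|\ge\|y^k-x^k\|.\tag{7}$$

Since $x^{k+1}$ is not critical, there is $w$ with $F(w)\prec F(x^{k+1})\preceq F(y^k)$. For $z\in C_k$ and $s\in(0,1)$, convexity gives $F((1-s)z+sw)\prec F(y^k)$. Letting $s\to0$ extends (7) to all $z\in C_k$, as required.

Since $U\subset C_k$, we obtain $\langle d^k,y^k-u\rangle\le0$ for $u\in U$. Therefore

$$\|x^{k+1}-u\|^2-\|x^k-u\|^2=(t_k^2-1)\|d^k\|^2+2(1+t_k)\langle d^k,y^k-u\rangle\le T^2\|d^k\|^2.\tag{8}$$

The rest is the usual quasi-Fejér argument, also used in [8]. Comparing $y^k$ with $x^k$ in (4) gives an index $j$ with

$$\frac a2\|d^k\|^2\le F_j(x^k)-F_j(y^k)\le\langle e,F(x^k)-F(x^{k+1})\rangle.$$

As $U\ne\varnothing$, the sequence $\{F(x^k)\}$ is bounded below, so $\sum\|d^k\|^2<\infty$. By (8), $\{x^k\}$ is bounded. Let $\hat x$ be a cluster point. It lies in $U$ by (6), so (8) gives

$$\sup_{l\ge k}\|x^l-\hat x\|^2\le\|x^k-\hat x\|^2+T^2\sum_{i\ge k}\|d^i\|^2.$$

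The right-hand side tends to zero along a subsequence. Hence $x^k\to\hat x$, and $\hat x$ is critical by Theorem 4.1. □

## 5. The role of the descent property

We finally show that (D) cannot be deleted from Theorem 4.1, even under all the other standing assumptions of [8]. The iterates in the example run around a square. A quarter-turn rotation is also used, for conjugate gradient methods, in the biobjective counterexamples of [10].

**Proposition 5.1.** *There are $G,H:\mathbb R^2\to\mathbb R^2$ with convex $C^2$ components, $G\succeq0$ and $F\succ0$, for which Algorithm 1 with $\lambda_k=\beta=1/2$ and $t_k=1$ admits a periodic sequence of noncritical points. This sequence also satisfies (5) with $JF(y^k)$ in place of $JF(x^k)$.*

**Proof.** For $x=(s,r)$, let $Rx=(-r,s)$ and $\omega(x)=\max\{\|x\|^2-2,0\}$. Define

$$f=s^2-r(s+\sin2\pi s),\qquad q=\tfrac L2s^2-(3+2\pi)sr+\tfrac14r^2,$$

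$$g=q+2\omega^3+C,\qquad h=q+\omega^3-f,\qquad G=(g,g\circ R),\qquad H=(h,h\circ R).$$

Since $\nabla^2(\omega^3)=6\omega^2I+24\omega xx^\top$, the Hessian of $h$ is the sum of a positive semidefinite matrix and

$$\begin{pmatrix}L+6\omega^2-2-4\pi^2r\sin2\pi s&\;2\pi\cos2\pi s-2-2\pi\\ 2\pi\cos2\pi s-2-2\pi&\;1/2\end{pmatrix}.$$

The off-diagonal entries are bounded, and $6\omega^2-4\pi^2|r|$ is bounded below. So $q$, $g$ and $h$ are convex for large $L$. The function $f+\omega^3$ is bounded below, so $F\succ0$ and $G\succeq0$ for large $C$.

Set $x^k=R^k(1,-1)$ and $y^k=R^k(1,0)$. Then $d^k=R^k(0,1)$ and $x^{k+1}=y^k+d^k$. Since $g$ and $h$ are even and $R^2=-I$, composition with the isometry $R$ exchanges the two components of $G$, and those of $H$. It therefore suffices to check the iteration $k=0$.

The function $\omega^3$ and its gradient vanish at all these points, and we compute

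$$F(x^0)=Ce+(2,0),\qquad F(y^0)=Ce+(1,0),\qquad F(x^1)=Ce+(0,2),$$

$$JF(x^0)=\begin{pmatrix}3+2\pi&-1\\-1&2\pi-1\end{pmatrix},\qquad JF(y^0)=\begin{pmatrix}2&-1\\0&2\pi+1\end{pmatrix}.$$

Both matrices are invertible, so neither $x^0$ nor $y^0$ is critical. The point $y^0$ lies in $\Omega_0$. The first component of $M_0$ is convex, and its gradient at $y^0$ is

$$(\nabla^2q)\,d^0+\nabla f(x^0)+\tfrac12d^0=(-3-2\pi,\tfrac12)+(3+2\pi,-1)+(0,\tfrac12)=0.$$

Thus $y^0$ minimizes that component, and (4) holds. Finally,

$$F(x^1)-F(y^0)=(-1,2)\preceq\tfrac12(-1,2\pi-1)=\tfrac12JF(x^0)d^0\preceq\tfrac12JF(y^0)d^0,$$

which gives both versions of (5). □

The remaining standing assumption of [8, Section 4] is that the multiplier $u^k$ attached to the objectives of (4) is nonzero. It holds here too, since $u^k=0$ would make the rows of $JF(y^k)$ linearly dependent.

## References

[1] H. C. F. Apolinário, E. A. Papa Quiroz, P. R. Oliveira: *A scalarization proximal point method for quasiconvex multiobjective minimization*, J. Global Optim. 64 (2016) 79–96.

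[2] F. J. Aragón Artacho, R. M. T. Fleming, P. T. Vuong: *Accelerating the DC algorithm for smooth functions*, Math. Programming, Ser. B 169 (2018) 95–118.

[3] G. C. Bento, S. D. B. Bitar, J. X. Cruz Neto, A. Soubeyran, J. C. O. Souza: *A proximal point method for difference of convex functions in multi-objective optimization with application to group dynamic problems*, Comput. Optim. Appl. 75 (2020) 263–290.

[4] G. C. Bento, J. X. Cruz Neto, J. O. Lopes, B. S. Mordukhovich, P. R. Silva Filho: *A refined proximal algorithm for nonconvex multiobjective optimization in Hilbert spaces*, arXiv:2403.09922 (2024).

[5] G. C. Bento, J. X. Cruz Neto, G. López, A. Soubeyran, J. C. O. Souza: *The proximal point method for locally Lipschitz functions in multiobjective optimization with application to the compromise problem*, SIAM J. Optim. 28/2 (2018) 1104–1120.

[6] H. Bonnel, A. N. Iusem, B. F. Svaiter: *Proximal methods in vector optimization*, SIAM J. Optim. 15 (2005) 953–970.

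[7] J. Chen, J. Liu, L. Tang, X. Yang: *First-order methods for unconstrained vector optimization problems: a unified majorization-minimization perspective*, arXiv:2407.13245 (2024).

[8] J. X. Cruz Neto, J. O. Lopes, R. V. G. Serra, J. C. O. Souza, A. Soubeyran: *A boosted proximal point method for difference of convex functions in multiobjective optimization and the growth of multiproduct firms*, J. Convex Analysis 33/3&4 (2026) 817–840.

[9] Y. Ji, M. Goh, R. de Souza: *Proximal point algorithms for multi-criteria optimization with the difference of convex objective functions*, J. Optim. Theory Appl. 169 (2016) 280–289.

[10] L. R. Lucambio Pérez, L. F. Prudente: *On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization*, arXiv:2611.37617 (2026).

[11] M. Minami: *Weak Pareto-optimal necessary conditions in a nondifferentiable multiobjective program on a Banach space*, J. Optim. Theory Appl. 41 (1983) 451–461.

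[12] M. Razaviyayn, M. Hong, Z.-Q. Luo: *A unified convergence analysis of block successive minimization methods for nonsmooth optimization*, SIAM J. Optim. 23/2 (2013) 1126–1153; arXiv:1209.2385.

[13] N. V. Tuyen, M. N. Dao, T. V. Nghi: *A proximal subgradient algorithm for constrained multiobjective DC-type optimization*, arXiv:2512.24717 (2026).
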